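# Spatial locality and boundary layers of the optimal regulator for linear evolution equations on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon linear quadratic regulator (LQR) for scalar constant-coefficient evolution equations of any order $n\ge2$ on $(0,L)$. The control acts on the whole interval, the state and control weights are the identity, and the boundary conditions are separated and well posed uniformly in $L$. On the whole line, the optimal feedback is spatially invariant and decays exponentially. We determine what remains of these two properties when boundaries are present. Exponential decay always survives, with constants independent of $L$. This includes dispersive equations, whose optimal trajectories need not be exponentially localized. Spatial invariance need not survive. On smooth states, the feedback differs from the whole-line feedback by two boundary layers, whose exponents we compute from the closed-loop dispersion relation at complex frequencies. These exponents are valid for every boundary condition in the class and are exact for almost every one. Both are positive if and only if the order of the skew-adjoint part of the equation exceeds the order of its dissipative part by at most one.

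## I. Introduction

When a partial differential equation (PDE) is actuated throughout its domain, the LQR lets the input at each point depend on the state everywhere. Whether such a controller can be built depends on its spatial structure. For constant-coefficient equations on the line, Bamieh, Paganini and Dahleh [1] found two structural properties. The optimal feedback is *spatially invariant*, that is, a convolution. Under an analyticity condition it is also *local*: its kernel decays exponentially. Both properties come from diagonalization by the Fourier transform, which is lost once the system has ends.

For systems with a reflection symmetry, the method of images restores this diagonalization [2], [3]. Li, Fokas and Savla [4] used the unified transform [5] instead and obtained contour integrals for the optimal control. For the reaction-diffusion equation they derived a feedback kernel of Toeplitz plus Hankel form and examined its decay numerically. Their contour deformation requires a real symbol. They left open equations with non-real symbols, such as those with advection or dispersion, and the structure of the feedback for general equations. A related difficulty is known for strings of finite-dimensional systems, where a long finite string can behave differently from its infinite version [6].

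Locality has also been studied without symmetry, beginning with [7]. Shin et al. [8] proved exponential decay of the gain for discrete-time networks and posed the continuous case as an open question; see [9] for recent work in the discrete setting. For PDEs, Göttlich and coauthors [10], [11] showed that localized perturbations have an exponentially localized effect on optimal trajectories, for elliptic and parabolic problems and for a class that includes transport and waves. Locality of the feedback cannot be obtained this way for dispersive equations, because their trajectories need not be exponentially localized.

This paper answers the structural question for the equations of [4] of order $n\ge2$, with real or non-real symbol. We assume separated boundary conditions that are well posed uniformly in $L$ (Assumption 1). There are three results.

1. The optimal feedback decays exponentially away from the diagonal, uniformly in $L$ (Theorem 1).
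2. On smooth states, it equals the whole-line feedback up to two boundary layers with explicit exponents $\beta_\pm$. For the optimal cost, even the constant in the estimate is independent of the boundary conditions (Theorem 2).
3. The exponents are exact for almost every boundary condition (Theorem 3). They depend on advection and dispersion, although the whole-line feedback does not, and they can vanish.

For the first result, we express the feedback through two integrals over temporal frequency, following the sign-function approach to Riccati equations [12]. At high frequency we use Birkhoff-type asymptotics [13] to split the integrand by the direction of wave travel, and we deform the two parts into opposite half-planes. This splitting is the main new step. Low frequencies and a final inversion are handled by the weight arguments of Combes and Thomas [14] and Jaffard [15]. For the other two results we use a primal-dual bound in the spirit of Prager and Synge [16]. Complex frequencies enter much as they do in the theory of convective instability [17].

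Section II formulates the problem and Section III gives a motivating example. Section IV derives the integral representation. Section V proves locality, and Section VI treats the boundary layers. Section VII gives examples and Section VIII concludes.

We write $D=-i\partial_x$ and $h^\sharp(z)=\overline{h(\bar z)}$. Unmarked norms and inner products are those of $L^2$, linear in the first argument. Multiplication by the indicator of a set $E$ is $1_E$. The *jet* of a function at a point is the vector of its derivatives of order less than $n$. The positive constants $c,C$ may change from line to line and never depend on $L$.

## II. Problem formulation

Let $w(\kappa)=\alpha_n\kappa^n+\dots+\alpha_0$ with $n\ge2$ and $\alpha_n\neq0$. Write $w=a+ib$, where $a$ and $b$ have real coefficients. Let $m$ be the degree of $a$ and $a_m$ the coefficient of $\kappa^m$, with $m=0$ if $a$ is constant. We minimize $\int_0^\infty(\|\phi\|^2+\|u\|^2)\,dt$ subject to
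$$\phi_t+w(D)\phi=u,\qquad 0<x<L,\qquad \phi(\cdot,0)=f. \tag{1}$$

**Assumption 1.**

1. $a(k)\ge0$ for all real $k$.
2. There are $N$ independent homogeneous linear conditions on the jet at $x=0$ and $n-N$ on the jet at $x=L$, with coefficients independent of $L$. Here $N=n/2$ for even $n$, and $N=(n\pm1)/2$ for odd $n$ with $\pm\operatorname{Im}\alpha_n>0$.
3. The operator $A=A_L=-w(D)$, defined on the functions in $H^n(0,L)$ that satisfy these conditions, generates a semigroup on $L^2(0,L)$. There is an $M$ such that $\|e^{tA_L}\|\le Me^{Mt}$ for all $L\ge1$.

**Remark 1.** Conditions 1 and 2 are those of [4], with Robin conditions allowed. Nonzero boundary data add a feedforward term and do not change the feedback.

Condition 3 holds whenever $\operatorname{Re}\langle A\phi,\phi\rangle\le C\|\phi\|^2$. For every $w$ satisfying condition 1, this covers a nonempty open set of boundary conditions. If $\operatorname{Re}\alpha_n>0$, take conditions that express the derivatives of order at least $n/2$ through the lower ones. If $\operatorname{Re}\alpha_n=0$, the boundary form in the energy identity is anti-triangular with signature $(N,n-N)$, and one takes subspaces on which it is definite.

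Let $[\phi,p](x)$ be the nondegenerate sesquilinear form in the jets defined by
$$-\partial_x[\phi,p]=(w(D)\phi)\,\bar p-\phi\,\overline{w^\sharp(D)p}.$$
On exponentials it is
$$[e^{i\kappa x},e^{i\bar lx}](0)=i\,\frac{w(\kappa)-w(l)}{\kappa-l}. \tag{2}$$
The adjoint is $A^*=-w^\sharp(D)$. At each end, its admissible jets are the annihilator under this form of those of $A$.

By [18, Theorems 6.2.4 and 6.2.7], the optimal cost is $\langle Pf,f\rangle$ and the optimal control is $u=-P\phi$. The operator $P=P_L\ge0$ is bounded, $A-P$ is exponentially stable, and
$$A^*P+PA-P^2+I=0\quad\text{on }D(A). \tag{3}$$
Let $\Sigma$ be the corresponding operator for $A^*$. The trial feedback $u=-(M+1)\phi$ gives $\|P\|,\|\Sigma\|\le K$, where $K$ depends only on $M$.

On the whole line, the optimal feedback is $P_\infty=\hat p(D)$ and the closed loop is $\phi_t+\omega(D)\phi=0$, where [1], [4]
$$\hat p=\sqrt{a^2+1}-a,\qquad \omega=w+\hat p=\sqrt{a^2+1}+ib. \tag{4}$$
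Note that $(\omega+w^\sharp)\hat p=1$.

## III. Motivating example: the linear KdV equation

Consider the linear Korteweg–de Vries (KdV) equation $\phi_t+\phi_{xxx}=u$ with $\phi(0)=\phi(L)=\phi_x(L)=0$. Here $w=-i\kappa^3$, so $P_\infty=I$.

The finite-interval feedback is very different. For $u=0$, the classical smoothing identity (see [19]) reads
$$\frac{d}{dt}\int_0^Lx|\phi|^2dx=-3\|\phi_x\|^2 .$$
By Poincaré's inequality and Datko's theorem, $A$ is exponentially stable. By the Aubin–Lions lemma, $f\mapsto e^{tA}f$ is then compact into $L^2(0,\infty;L^2)$. Since $\langle P_Lf,f\rangle$ is at most the cost of $u=0$, the operator $P_L$ is compact. Hence
$$\|1_E(P_L-P_\infty)1_E\|\ge1$$
for every subinterval $E$, however far it is from the ends.

Trajectories are not exponentially localized either. On the line, the closed-loop multiplier satisfies $|e^{-t\omega(k-i\gamma)}|=e^{t(3\gamma k^2-\gamma^3-1)}$. The transform of a compactly supported $f\ne0$ cannot have Gaussian decay, so $e^{-\gamma x}\phi(\cdot,t)\notin L^2$ for all $\gamma,t>0$.

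Thus high-frequency waves reach the boundary from any distance and change the feedback by order one. We will nevertheless show that $P_L$ is local.

## IV. Integral representation on the imaginary axis

On $D(A)\times D(A^*)$ define
$$\mathcal H_\lambda(\phi,p)=\big((\lambda+w(D))\phi+p,\ (-\lambda+w^\sharp(D))p-\phi\big).$$
Let $\lambda\in i\mathbb R$ and $T=\lambda-A$. Exchanging the two output components gives the self-adjoint operator $\begin{pmatrix}-I&T^*\\T&I\end{pmatrix}$, whose square is at least $I$. Interpolation gives $\|\phi\|_{H^n}\le C(\|w(D)\phi\|+\|\phi\|)$ for $L\ge1$. Therefore
$$\|\mathcal H_\lambda^{-1}\|\le1,\qquad\|\mathcal H_\lambda^{-1}\|_{L^2\to H^n}\le C(1+|\lambda|). \tag{5}$$

Let $G(x,y,\lambda)\in\mathbb C^2$ be the kernel of $f\mapsto\mathcal H_\lambda^{-1}(f,0)$. Put
$$S=(I+\Sigma P)^{-1}=I-\Sigma P^{1/2}(I+P^{1/2}\Sigma P^{1/2})^{-1}P^{1/2}.$$
Both $S$ and $S^{-1}$ have norm at most $1+K^2$.

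**Lemma 1.** If $f,g\in L^2(0,L)$ have disjoint supports, then
$$\begin{pmatrix}\langle Sf,g\rangle\\ \langle PSf,g\rangle\end{pmatrix}=\lim_{h\downarrow0}\frac1{2\pi i}\int_{i\mathbb R}e^{h\lambda^2}\iint G(x,y,\lambda)f(y)\overline{g(x)}\,dy\,dx\,d\lambda. \tag{6}$$

*Proof.* For $t>0$ set $\Phi=e^{t(A-P)}Sf$ and $\Psi=P\Phi$. For $t<0$ set $\Psi=e^{-t(A^*-\Sigma)}PSf$ and $\Phi=-\Sigma\Psi$. The transform $\int e^{-\lambda t}(\Phi,\Psi)\,dt$ equals $(\phi_1-\Sigma p_2,\ P\phi_1+p_2)$, where
$$\phi_1=(\lambda-A+P)^{-1}Sf,\qquad p_2=(-\lambda-A^*+\Sigma)^{-1}PSf .$$
The two Riccati equations give
$$\mathcal H_\lambda(\phi_1,P\phi_1)=(Sf,-PSf),\qquad \mathcal H_\lambda(-\Sigma p_2,p_2)=(\Sigma PSf,PSf).$$
So the transform is $\mathcal H_\lambda^{-1}(f,0)$. At $t=0$, $\Psi$ is continuous and $\Phi$ jumps by $f$. Their pairings with $g$ are therefore continuous and integrable, and (6) is Fourier inversion at $t=0$. ∎

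**Remark 2.** For non-real symbols, the time exponentials in [4] need not be bounded in a common region of the complex plane. Formula (6) is evaluated at $t=0$ and contains no factor $e^{\lambda t}$. Different parts of $G$ may therefore be moved in different directions.

## V. Locality of the optimal feedback

**Theorem 1.** Under Assumption 1, there are $c,C>0$ such that
$$\|1_EP_L1_F\|\le Ce^{-c\operatorname{dist}(E,F)}$$
for all $L\ge1$ and all measurable $E,F\subset(0,L)$.

Let $1_j$ denote the indicator of the cell $[j,j+1)\cap(0,L)$.

**Corollary 1.** Under Assumption 1, let $P^{(d)}=\sum_{|j-l|\le d}1_jP_L1_l$. For all $d$ above a threshold independent of $L$, the feedback $u=-P^{(d)}\phi$ is exponentially stabilizing. Its cost is at most $(1+Ce^{-cd})\langle P_Lf,f\rangle$.

*Proof.* Theorem 1 gives $\delta:=\|P-P^{(d)}\|\le Ce^{-cd}$. By (3), the cost $J_T$ up to time $T$ satisfies
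$$J_T\le\langle Pf,f\rangle+\int_0^T\|(P-P^{(d)})\phi\|^2dt\le\langle Pf,f\rangle+\delta^2J_T .$$
Let $T\to\infty$ and apply Datko's theorem. ∎

### A. Decomposition at high frequency

**Proposition 1.** Let Assumption 1 hold, and let $\lambda=i\zeta^n$ or $\lambda=-i\zeta^n$. There are $\theta\in(0,\pi/(4n))$ and $R,L_0\geq1$ such that, for $L\ge L_0$, $x\ne y$ and real $\zeta\ge R$,
$$G=G_0+G_++G_-,\qquad |G_0|\le C\zeta^Ce^{-c\zeta L}.$$
The functions $G_\pm$ extend continuously to $\mathcal S_\pm=\{|\zeta|\ge R,\ 0\le\pm\arg\zeta\le\theta\}$. They are holomorphic in the interior and satisfy
$$|G_\pm|\le C|\zeta|^C\exp\!\big(-c|x-y|(|\operatorname{Im}\zeta|+|\zeta|^{1-n})\big). \tag{7}$$

*Proof.* We work in $\mathcal S_+\cup\mathcal S_-$ and take $\varepsilon=\theta+1/R$ small. Implied constants do not depend on $L$ or $\varepsilon$. Call a function of $\zeta$ *regular* if it is holomorphic at infinity.

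#### 1) Slow and fast waves

The roots of $\lambda+w(\kappa)=0$ are $\kappa_j=\nu_j\zeta+(\text{regular})$, where the $\nu_j$ are equally spaced on a circle of some radius $\nu>0$. The roots of $-\lambda+w^\sharp(\kappa)=0$ are the $\kappa_j^\sharp$.

Define $\phi_j,p_j$ by $D^l\phi=\sum_j\kappa_j^l\phi_j$ and $D^lp=\sum_j(\kappa_j^\sharp)^lp_j$ for $0\le l<n$. By variation of parameters, $\mathcal H_\lambda(\phi,p)=(\delta_y,0)$ becomes
$$(D-\kappa_j)\phi_j=\frac{\delta_y-\sum_lp_l}{w'(\kappa_j)},\qquad(D-\kappa_j^\sharp)p_j=\frac{\sum_l\phi_l}{(w^\sharp)'(\kappa_j^\sharp)}. \tag{8}$$

Divide the $2n$ unknowns into groups. The *up* group consists of those whose exponent, divided by $\zeta$, has its limit in the open upper half-plane. The *down* group is defined likewise. Each real $\nu_j$ gives a *slow* group $(\phi_j,p_j)$.

The coupling in (8) is $O(\zeta^{1-n})$. By Lemma 3 in the Appendix, a regular change of variables $I+O(\zeta^{-n})$ decouples the groups exactly. Call the new unknowns $Y_{\rm up}$, $Y_{\rm down}$ and $Y_j\in\mathbb C^2$. Each has a point source of size $O(1)$ at $y$. The propagator of $Y_{\rm up}$ decays to the right, and that of $Y_{\rm down}$ to the left, at rate at least $c|\zeta|$. We call these two components *fast*.

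There is one slow group if $n$ is odd, and there are none or two if $n$ is even. When there is a slow group, $\alpha_n$ is imaginary and $m<n$. Put
$$v=n|\alpha_n||\nu\zeta|^{n-1},\qquad a_*=a_m|\nu\zeta|^m\ge0 .$$
Then $w'(\kappa_j)=is_jv(1+O(\varepsilon))$, where $s_j=\pm1$ is the sign of the group velocity.

Write $\kappa_j=\mu_j+i\sigma_j$ and $\kappa_j^\sharp=\mu_j-i\sigma_j$. Both $\mu_j$ and $\sigma_j$ are real for real $\zeta$. The identity $w(\kappa_j)+w^\sharp(\kappa_j^\sharp)=0$ reads
$$a(\kappa_j)+a(\kappa_j^\sharp)+i\big(b(\kappa_j)-b(\kappa_j^\sharp)\big)=0,$$
so $\sigma_j=s_ja_*v^{-1}(1+O(\varepsilon))$. By (8) and Lemma 3, away from the source,
$$Y_j'=i\mu_jY_j+\frac{s_j}{v}\big[\mathsf H(a_*)+O(\varepsilon(1+a_*))\big]Y_j,\qquad \mathsf H(z)=\begin{pmatrix}-z&-1\\-1&z\end{pmatrix}. \tag{9}$$

#### 2) Boundary conditions

Row reduction puts the conditions at $0$ in the form $U_l(D)\phi(0)=0$, with monic $U_l$ of distinct degrees $d_l<n$. Then $\zeta^{-d_l}U_l(\kappa_j)\to\nu_j^{d_l}$. For any $N$ angularly consecutive $\nu_j$, the determinant of $(\nu_j^{d_l})$ is a nonzero multiple of a Vandermonde determinant in the distinct numbers $e^{2\pi id_l/n}$. The same argument applies at $L$ and to the adjoint conditions.

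Consequently the boundary conditions can be solved, with bounded coefficients, for the departing fast components $Y_{\rm up}(0)$ and $Y_{\rm down}(L)$ and for half of the slow components at each end. Let $Y_{\rm arr}$ denote the arriving fast component, $Y_{\rm down}(0)$ or $Y_{\rm up}(L)$.

For odd $n$, call the end with $(n+1)/2$ conditions on $\phi$ the *inflow* end. It is $x=0$ exactly when $s_j=1$. The conditions on the slow group are
$$\begin{aligned}Y_{j,1}&=O(\zeta^{-n})Y_{j,2}+O(1)Y_{\rm arr}&&\text{at the inflow end},\\ Y_{j,2}&=O(\zeta^{-n})Y_{j,1}+O(1)Y_{\rm arr}&&\text{at the outflow end}.\end{aligned} \tag{10}$$

If there are two slow groups, label them $\pm$ so that $s_\pm=\pm1$. Then $\nu_-=-\nu_+$ and
$$Y_+(0)=\mathsf R_0Y_-(0)+O(1)Y_{\rm arr},\qquad Y_-(L)=\mathsf R_LY_+(L)+O(1)Y_{\rm arr}, \tag{11}$$
where $\mathsf R_e=\operatorname{diag}(r_e,\tilde r_e)+O(\zeta^{-n})$ at each end $e$.

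The coefficient $r_0$ is determined by requiring that $e^{i\kappa_-x}+r_0e^{i\kappa_+x}$, plus a combination of the decaying fast $e^{i\kappa_jx}$, satisfy the conditions at $0$. The coefficient $\tilde r_0$ is defined in the same way from the $\kappa_j^\sharp$ and the adjoint conditions. The coefficients $r_L,\tilde r_L$ are their counterparts at the other end. All four are regular and independent of the length $L$.

#### 3) Gain under reflection

This step concerns the case of two slow groups. By Cramer's rule, $r_e(\infty)$ is, up to sign, a ratio of two determinants from Step 2. Their sets of roots differ by a rotation, so $|r_e(\infty)|=1$.

Pair the solution that defines $r_0(\zeta)$ with the one that defines $\tilde r_0(\bar\zeta)$. Their bracket at $0$ vanishes, and by (2) only equal roots contribute. Doing the same at the other end, we obtain
$$r_0\tilde r_0^\sharp=-\frac{w'(\kappa_-)}{w'(\kappa_+)},\qquad r_L\tilde r_L^\sharp=-\frac{w'(\kappa_+)}{w'(\kappa_-)}.$$
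Both sides tend to $1$, so $\tilde r_e(\infty)=r_e(\infty)$. We may therefore write
$$r_e=e^{i\vartheta_e-\ell_e},\qquad\tilde r_e=e^{i\vartheta_e+\ell_e},$$
with $\vartheta_e,\ell_e$ regular, $\vartheta_e(\infty)$ real and $\ell_e(\infty)=0$. Since $r_0r_L(\tilde r_0\tilde r_L)^\sharp=1$, the sums $\vartheta=\vartheta_0+\vartheta_L$ and $\ell=\ell_0+\ell_L$ are real for real $\zeta$.

We claim that
$$v\,\ell(|\zeta|)\ge-C(1+a_*). \tag{12}$$
Suppose not. Since $\ell$ is regular, $v\ell/(1+a_*)\to-\infty$ along the real axis, and so $\sigma_\pm=o(\ell)$. Take $L=1$. For $|\operatorname{Im}\zeta|\le1$, the eigenvalue equation of $A_1$ is
$$r_0r_Le^{i(\kappa_+-\kappa_-)}=1+O(e^{-c|\zeta|}),$$
where the holomorphic error comes from fast waves crossing the interval. Equivalently, $\Xi+i\ell(1+o(1))\in2\pi\mathbb Z$, where $\Xi=\vartheta+\mu_+-\mu_-$ is real on the real axis and $\Xi'\to2\nu_+$.

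Near each large real $k$ with $\Xi(k)\in2\pi\mathbb Z$, Rouché's theorem gives a solution
$$\zeta=k-\frac{i\ell(k)}{2\nu_+}(1+o(1)).$$
Since $d\lambda/d\zeta=-iv\nu_+(1+o(1))$, these eigenvalues have $\operatorname{Re}\lambda=-\tfrac12v\ell(k)(1+o(1))\to+\infty$. This contradicts Assumption 1 and proves (12).

Put $\tilde a=a_*+v\ell(|\zeta|)/(2L)$. By (12), there is an $L_0$ such that
$$1+a_*+v|\ell(|\zeta|)|/L\le4(1+|\tilde a|)\qquad(L\ge L_0). \tag{13}$$

#### 4) Reduction to a transport system

With two slow groups, unfold the interval. Let $Z(x)=Y_+(x)$ on $(0,L)$ and $Z(x)=Y_-(-x)$ on $(-L,0)$, and extend the resulting problem to $\mathbb R$ with period $2L$. Conditions (11) become jumps with matrices $\mathsf R_e$ at the points of $L\mathbb Z$, together with point sources $O(1)Y_{\rm arr}$. Substitute
$$Z=e^{i\Theta}\operatorname{diag}(e^{-q},e^{q})(I+\mathsf E)W,$$
with the following choices.

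- $\Theta$ has slopes $\mu_+$ and $-\mu_-$ on alternate intervals, and jumps $\vartheta_e$.
- $q=O(1/\zeta)$ is periodic, with slope $-\ell/(2L)$ and jumps $\ell_e$.
- $\mathsf E=O(\zeta^{-n})$ is periodic and piecewise linear. It vanishes just before each jump point, and its value just after that point absorbs the remainder in $\mathsf R_e$.

Apart from the sources, $W$ is continuous. We have $\ell(\zeta)=\ell(|\zeta|)(1+O(\varepsilon))$ and $v\mathsf E'=O(\varepsilon)$. Hence (9) and (13) give
$$W'=v^{-1}\big[\mathsf H(\tilde a)+O(\varepsilon(1+|\tilde a|))\big]W. \tag{14}$$

With one slow group, reflect the interval if necessary so that $s_j=1$, and label the group $+$. Put $Z=Y_+=e^{i\Theta}(I+\mathsf E)W$, where $\Theta=\mu_+x$ and the constant off-diagonal matrix $\mathsf E$ contains the two small coefficients in (10). We again obtain (14), now on $(0,L)$ with $\tilde a=a_*\ge0$ and $W_1(0)=W_2(L)=0$. The terms $O(1)Y_{\rm arr}$ act as point sources at the ends.

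In both cases, Lemma 4 in the Appendix applies for small $\varepsilon$. It gives a Green function for (14) bounded by $Ce^{-|\tilde x-\tilde y|/(2v)}$. This function is holomorphic in $\zeta$, because the exact coefficients are holomorphic and $v,\tilde a$ may be held fixed locally in the Neumann series.

A regular function that is real on the real axis has imaginary part $O(|\operatorname{Im}\zeta|/|\zeta|^2)$. Therefore
$$\operatorname{Im}\big(\Theta(\tilde x)-\Theta(\tilde y)\big)=\nu_+(\tilde x-\tilde y)\operatorname{Im}\zeta\,(1+O(\varepsilon))+O(1).$$
The Green function for $Z$ thus satisfies
$$|\mathsf G(\tilde x,\tilde y)|\le Ce^{-c|\tilde x-\tilde y|(|\operatorname{Im}\zeta|+1/v)}\quad\text{on }\mathcal S_\pm,\quad\text{if }\pm\nu_+(\tilde x-\tilde y)\ge0. \tag{15}$$

#### 5) Assembly

We construct an approximate kernel. In $Y_{\rm arr}$, keep only the fast waves that come directly from the source at $y$. Solve the slow problem with $\mathsf G$, summing over periodic images in the unfolded case. Then determine the departing fast waves from the boundary conditions.

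Terms that do not contain $\mathsf G$ are holomorphic and $O(e^{-c|\zeta||x-y|})$. Put them in $G_+$. If there is no slow group, these are the only terms.

Every other term is holomorphic and bounded by
$$Ce^{-c|\zeta||x-x'|}\,|\mathsf G(\tilde x,\tilde y)|\,e^{-c|\zeta||y'-y|},$$
where $x'\in\{x,0,L\}$ and $y'\in\{y,0,L\}$, and the points $\tilde x,\tilde y$ fold onto $x',y'$. Assign it to $G_\pm$ according to the sign in (15), with ties going to $G_+$. Folding does not increase distances, so the three distances in this bound add up to at least $|x-y|$. After $c$ is halved, summing over images costs a factor $O(v)$. This proves (7).

For real $\zeta$, the sum $G_++G_-$ solves the differential equation exactly. Its boundary defect comes only from departing fast waves that cross the whole interval, so it is $O(\zeta^Ce^{-c\zeta L})$. The difference $G_0=G-G_+-G_-$ solves the homogeneous equation with the opposite defect. Subtract a smooth lifting of that defect and apply (5) and the Sobolev embedding. This gives the bound on $G_0$. ∎

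### B. Proof of Theorem 1

For $L\le L_0$ the theorem follows from $\|P\|\le K$. Let $L\ge L_0$, and let $f,g$ be unit vectors supported in cells at distance $d\ge1$. We estimate (6).

#### 1) Low frequencies

Let $|\lambda|\le R^n$. Choose a smooth $\rho$ that equals $0$ on the side of $f$, equals $d$ on the side of $g$, and varies only in the gap. Its derivatives can be bounded independently of $d$.

Multiplication by $e^{\gamma\rho}$ preserves the boundary conditions, and $e^{\gamma\rho}\mathcal H_\lambda e^{-\gamma\rho}-\mathcal H_\lambda$ has norm $O(\gamma)$ from $H^n$ to $L^2$. By (5), $\|e^{\gamma\rho}\mathcal H_\lambda^{-1}e^{-\gamma\rho}\|\le2$ for a small fixed $\gamma>0$. These frequencies contribute $O(e^{-\gamma d})$.

#### 2) High frequencies

Apply Proposition 1 on each remaining half-axis. The term $G_0$ contributes $O(e^{-cL})$. Deform the integral of $G_\pm$ to the ray $\zeta=R+re^{\pm i\theta}$, $r\ge0$. This is allowed because $e^{h\lambda^2}=e^{-h\zeta^{2n}}$ decays in $\mathcal S_\pm$, where its modulus is at most $1$.

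On these rays, $|\operatorname{Im}\zeta|+|\zeta|^{1-n}\ge c(1+r)$. By (7), they contribute $O(e^{-cd})$, uniformly in $h$.

#### 3) Inversion

Together with the norm bounds, we have shown that $\|1_jB1_l\|\le Ce^{-c|j-l|}$ for $B=S$ and $B=PS$. For any real 1-Lipschitz function $\rho$, summing over block diagonals gives
$$\|e^{\gamma\rho}Be^{-\gamma\rho}-B\|\le C\sum_{j\in\mathbb Z}\big(e^{\gamma(|j|+2)}-1\big)e^{-c|j|}=O(\gamma).$$
Since $\|S^{-1}\|\le1+K^2$, a Neumann series bounds $e^{\gamma\rho}S^{-1}e^{-\gamma\rho}$ for a small fixed $\gamma>0$. As $P=(PS)S^{-1}$, we obtain $\|e^{\gamma\rho}Pe^{-\gamma\rho}\|\le C$. Take $\rho=\operatorname{dist}(\cdot,F)$. ∎

## VI. Boundary layers

We now compare $P_L$ with $P_\infty$. Extend $f$ by zero and put
$$\Delta_Lf=P_Lf-(P_\infty f)|_{(0,L)}.$$

Let $\beta_*$ be the distance from $\mathbb R$ to the nearest zero of odd order of $a^2+1$, with $\beta_*=\infty$ if $a$ is constant. The functions in (4) are holomorphic for $|\operatorname{Im}\kappa|<\beta_*$. The function $\hat p$ is bounded on closed substrips, since $\sqrt{a^2+1}\sim a$ at infinity when $m>0$. Define
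$$\beta_\pm=\sup\{\gamma\in[0,\beta_*):\ \operatorname{Re}\omega(\kappa)>0\ \text{ whenever }0\le\pm\operatorname{Im}\kappa\le\gamma\}. \tag{16}$$
The exponent $\beta_-$ belongs to the left end and $\beta_+$ to the right end.

**Proposition 2.** Both $\beta_-$ and $\beta_+$ are positive if and only if $\deg b\le m+1$.

*Proof.* We have $\operatorname{Re}\omega=\operatorname{Re}\sqrt{a^2+1}-\operatorname{Im}b$. In a narrow strip, the first term at $k+i\gamma$ is comparable to $(1+|k|)^m$. If $\deg b\le m+1$, the second is $O(|\gamma|(1+|k|)^m)$, so $\operatorname{Re}\omega>0$ for small $|\gamma|$. Otherwise $\operatorname{Re}\omega(k+i\gamma)\sim-\gamma b'(k)$ as $|k|\to\infty$ for each small $\gamma\neq0$. This takes negative values for at least one sign of $\gamma$. ∎

### A. An estimate for all boundary conditions

**Theorem 2.** Let Assumption 1 hold. Let each $\gamma_\pm$ be $0$ or lie in $(0,\beta_\pm)$, and put
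$$\mathcal N(f)=\|e^{-\gamma_-x}f\|_{H^{n-1}}+\|e^{-\gamma_+(L-x)}f\|_{H^{n-1}} .$$
For $L>2$ and $f\in C_c^\infty(1,L-1)$,
$$|\langle\Delta_Lf,f\rangle|\le C\mathcal N(f)^2,\qquad\|\Delta_Lf\|\le C(1+\sqrt K)\,\mathcal N(f).$$
The constant $C$ depends only on $w$ and $\gamma_\pm$.

The proof rests on an estimate for approximate solutions of the optimality system.

**Lemma 2.** Let $\phi\in L^2(0,\infty;D(A))$ and $p\in L^2(0,\infty;D(A^*))$ both lie in $H^1(0,\infty;L^2)$, with $\phi(0)=f\in D(A)$. Put
$$r_1=\phi_t+w(D)\phi+p,\qquad r_2=-p_t+w^\sharp(D)p-\phi,$$
$$Q=\operatorname{Re}\Big(\langle f,p(0)\rangle-\int_0^\infty\big(\langle r_1,p\rangle+\langle\phi,r_2\rangle\big)dt\Big).$$
With $\|r\|$ the space-time $L^2$ norm of $(r_1,r_2)$,
$$|\langle Pf,f\rangle-Q|\le\|r\|^2,\qquad\|Pf-p(0)\|\le\sqrt K\,\|r\|.$$

*Proof.* For a square-integrable trajectory $(\tilde\phi,\tilde u)$ of (1), integrating $\frac d{dt}\langle\tilde\phi,p\rangle$ gives
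$$\langle f,p(0)\rangle=\int_0^\infty\big(\langle\tilde\phi,\phi+r_2\rangle-\langle\tilde u,p\rangle\big)dt .$$
Applied to $(\phi,r_1-p)$, this shows that the cost of that trajectory is $Q+\|r_1\|^2$. Applied to the optimal trajectory, it gives
$$\langle Pf,f\rangle\ge2\operatorname{Re}\langle f,p(0)\rangle-\|\phi+r_2\|^2-\|p\|^2=Q-\|r_2\|^2 .$$
This proves the first estimate.

Let $\phi_g$ be the optimal trajectory from $g\in D(A)$, and let $p_g=P\phi_g$. Integrating $\frac d{dt}(\langle\phi,p_g\rangle-\langle p,\phi_g\rangle)$ gives
$$\langle Pf-p(0),g\rangle=-\int_0^\infty\big(\langle r_1,p_g\rangle+\langle r_2,\phi_g\rangle\big)dt .$$
The right side is bounded by $\|r\|\langle Pg,g\rangle^{1/2}$. ∎

*Proof of Theorem 2.* Let $\phi^\infty=e^{-t\omega(D)}f$ and $p^\infty=P_\infty\phi^\infty$. On the line, this pair has zero residual.

The function $e^{-\omega}$ is bounded by $1$ in the strips of (16) and by $e^{-1}$ on $\mathbb R$. By the three-lines theorem, $\operatorname{Re}\omega\ge c>0$ on the lines $\operatorname{Im}\kappa=\pm\gamma_\pm$. Shifting the Fourier integral to these lines gives
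$$\|(\phi^\infty,p^\infty)(t)\|_{H^{n-1}((0,1)\cup(L-1,L))}\le Ce^{-ct}\mathcal N(f). \tag{17}$$

Choose $\chi\in C_c^\infty(0,L)$ equal to $1$ on $[1,L-1]$, with fixed profiles at the two ends. The pair $\chi(\phi^\infty,p^\infty)$ satisfies every boundary condition. Its residuals are commutators of order $n-1$, supported in $(0,1)\cup(L-1,L)$. Moreover $\langle f,p(0)\rangle=\langle f,P_\infty f\rangle$. Both estimates now follow from Lemma 2 and (17). ∎

### B. Sharpness

We treat the left end; the right end follows by reflection. Call $\gamma\ge0$ a *decay rate* if there are $C$ and $s\in\mathbb N$ such that, for all $f\in C_c^\infty(1,\infty)$,
$$\limsup_{L\to\infty}|\langle\Delta_Lf,f\rangle|\le C\|e^{-\gamma x}f\|_{H^s}^2,\qquad\limsup_{L\to\infty}\|\Delta_Lf\|\le C\|e^{-\gamma x}f\|_{H^s}. \tag{18}$$
Every nonnegative number below a decay rate is a decay rate. We identify the boundary conditions at $0$ with a point of the Grassmannian of $(n-N)$-dimensional spaces of jets.

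**Theorem 3.** Under Assumption 1, the supremum of the decay rates lies in $[\beta_-,\beta_*]$. It equals $\beta_-$ whenever the boundary conditions at $0$ lie outside a null set that depends only on $w$. If $n$ is odd, $n\ge m+2$ and $x=0$ is the outflow end, then there is no positive decay rate for any boundary conditions.

*Proof.* For fixed $f$, the contribution of $(L-1,L)$ in the proof of Theorem 2 tends to zero as $L\to\infty$. Hence $0$ and every $\gamma\in(0,\beta_-)$ are decay rates. The remaining claims take four steps.

#### 1) No decay rate exceeds $\beta_*$

Suppose that $\gamma>\beta_*$ is a decay rate. Choose $\gamma'\in(0,\beta_*)$ with $\gamma+\gamma'>2\beta_*$. Let $f=f_0(\cdot-d)$, where $0\ne f_0\in C_c^\infty(0,1)$ and $d\ge2$. Subtracting the Riccati equations for $P_L$ and $P_\infty$ gives
$$\|P_\infty f\|^2_{L^2(\mathbb R\setminus(0,L))}=\|\Delta_Lf\|^2+2\operatorname{Re}\langle\Delta_Lf,\ w(D)f+P_\infty f\rangle .$$
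Since $\hat p$ is bounded on closed substrips, $\|e^{-\gamma'x}P_\infty f\|_{H^s(\mathbb R)}\le Ce^{-\gamma'd}$.

Split $P_\infty f$ smoothly into a part supported in $x\le2$, a part in $C_c^\infty(1,\infty)$, and a far tail of arbitrarily small norm. Apply the polarized first bound in (18) to the middle part and to $w(D)f$. Apply the second bound to the remaining terms. Letting $L\to\infty$ gives
$$\|P_\infty f_0\|^2_{L^2(-\infty,-d)}\le Ce^{-(\gamma+\gamma')d}.$$
Thus $\hat p\hat f_0$ continues holomorphically to $-(\gamma+\gamma')/2<\operatorname{Im}\kappa<0$. Then $\sqrt{a^2+1}$ is meromorphic near a zero of odd order of $a^2+1$, which is impossible.

#### 2) A critical wave and its reflection

Fix $\gamma\in(\beta_-,\beta_*)$. By (16), $\operatorname{Re}\omega\le0$ at some point with $-\gamma<\operatorname{Im}\kappa<0$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $0\le\psi<\gamma$ and $|\psi'|\le\frac12$, so that the curve $k-i\psi(k)$ passes through this point.

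Let $\Gamma_\tau=\{k-i\tau\psi(k):k\in\mathbb R\}$. There is a least $\tau_1\in(0,1]$ for which $\Gamma_{\tau_1}$ contains a zero $\kappa_1=k_1-i\tau_1\psi(k_1)$ of $\operatorname{Re}\omega$. Then $-\gamma<\operatorname{Im}\kappa_1<0$. Put
$$\lambda=-\omega(\kappa_1)\in i\mathbb R,\qquad\mathbf e=(e_1,e_2)=e^{i\kappa_1x}\big(1,\hat p(\kappa_1)\big).$$
The pair $\mathbf e$ solves the differential equation $\mathcal H_\lambda\mathbf e=0$ and grows as $x\to\infty$.

The characteristic polynomial of this equation equals $|\lambda+w(k)|^2+1$ on $\mathbb R$. Its solutions that decay as $x\to\infty$ therefore form an $n$-dimensional space $\mathcal Y\subset L^2(0,\infty)^2$. Green's formula gives
$$[y_1,z_2](0)=-\langle\mathbf y,\mathbf z\rangle\qquad(\mathbf y,\mathbf z\in\mathcal Y). \tag{19}$$
So the jet at $0$ of either component parametrizes $\mathcal Y$. Choose $\xi,\eta\in\mathcal Y$ such that $\xi_1$ has the jet of $e_1$ and $\eta_2$ has the jet of $e_2$. Then $\xi\ne\eta$, since otherwise $\mathbf e=\xi$ would decay. Also $\langle\xi,\eta\rangle=-\|\mathbf e\|^2_{L^2(-\infty,0)}$ is real.

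Let $\mathcal B\subset\mathcal Y$ consist of the solutions whose first component satisfies the boundary conditions at $0$. Let $\Pi$ be the orthogonal projection onto $\mathcal B$. By (19), the adjoint conditions on the second component define $\mathcal B^\perp$. Hence $\mathbf e+\mathbf y$ satisfies both sets of conditions when
$$\mathbf y=\Pi(\xi-\eta)-\xi .$$
Define the real number
$$\mathcal E=\overline{[e_1,y_2](0)}-[y_1,e_2](0)=-\langle\mathbf y,\xi-\eta\rangle=\langle\xi,\xi-\eta\rangle-\|\Pi(\xi-\eta)\|^2. \tag{20}$$
Only $\Pi$ depends on the boundary conditions. Since $0<\dim\mathcal B<n$ and $\xi\ne\eta$, the function $\mathcal E$ is real analytic and nonconstant on the connected Grassmannian. Its zero set is null.

#### 3) If $\mathcal E\ne0$, then $\gamma$ is not a decay rate

Fix $X>3$ and a cutoff $\chi_X$ that passes from $1$ to $0$ on $(X-1,X)$ with a fixed profile. For $\tau<\tau_1$, put $\kappa=k_1-i\tau\psi(k_1)$ and
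$$\Lambda=\|e^{-t\omega(\kappa)}\|_{L^2(0,\infty)}.$$
As $\tau\uparrow\tau_1$, we have $\kappa\to\kappa_1$ and $\Lambda\to\infty$.

Let $F_h=e^{i\kappa x-h^2x^2}$. Its optimal pair on the line is
$$\frac1{2\sqrt\pi\,h}\int_{\Gamma_\tau}e^{izx-t\omega(z)}\big(1,\hat p(z)\big)e^{-(z-\kappa)^2/(4h^2)}dz .$$
On $\Gamma_\tau$ we have $\inf\operatorname{Re}\omega>0$ and $\operatorname{Re}(z-\kappa)^2\ge\frac35|z-\kappa|^2$. The Gaussian is therefore an approximate identity. As $h\to0$, the pair converges in $\mathcal X=H^1(0,\infty;H^n(0,X))^2$ to $e^{i\kappa x-t\omega(\kappa)}(1,\hat p(\kappa))$. Choose $h\le1$ so that the error is at most $1$.

Obtain $f\in C_c^\infty(1,\infty)$ from $F_h$ by applying a fixed cutoff on $(1,2)$ and a second cutoff sufficiently far to the right. The removed parts are bounded in any prescribed Sobolev norm, uniformly as $\tau\uparrow\tau_1$. Since $-\gamma<\operatorname{Im}\kappa_1<0$, we obtain
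$$\|e^{-\gamma x}f\|_{H^s}=O(1),\qquad(\phi^\infty,p^\infty)=e^{-t\omega(\kappa)}\mathbf e+o(\Lambda)\quad\text{in }\mathcal X. \tag{21}$$

For large $L$, apply Lemma 2 to
$$\chi(\phi^\infty,p^\infty)+\min(t,1)\,e^{-t\omega(\kappa)}\big[1_{(0,1)}(1-\chi)\mathbf e+\chi_X\mathbf y\big].$$
Near $x=0$ this pair is a multiple of $\mathbf e+\mathbf y$, so it satisfies the boundary conditions. On $(0,X)$ it equals $e^{-t\omega(\kappa)}(\mathbf e+\chi_X\mathbf y)+o(\Lambda)$ in $\mathcal X$. Its residual there is $e^{-t\omega(\kappa)}\mathbf g+o(\Lambda)$, where $\mathbf g=\mathcal H_\lambda(\chi_X\mathbf y)$. Note that $\|\mathbf g\|\to0$ as $X\to\infty$. The rest of the residual lies in $(L-1,L)$ and vanishes as $L\to\infty$.

By Green's formula,
$$-\operatorname{Re}\big(\langle g_1,e_2\rangle+\langle e_1,g_2\rangle\big)=\mathcal E .$$
Lemma 2 therefore gives
$$\limsup_{L\to\infty}\big|\Lambda^{-2}\langle\Delta_Lf,f\rangle-\mathcal E\big|\le\|\mathbf g\|^2+\|\mathbf g\|\|\mathbf y\|+o(1)\qquad(\tau\uparrow\tau_1).$$
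Choose $X$ so that the first two terms sum to less than $|\mathcal E|/2$. Since $\Lambda\to\infty$, this and (21) contradict the first bound in (18).

If $\beta_-<\beta_*$, apply Steps 2 and 3 to a sequence $\gamma\downarrow\beta_-$ and take the union of the null sets. If $\beta_-=\beta_*$, Step 1 suffices.

#### 4) Odd order

Suppose that $n$ is odd, $n\ge m+2$ and $\operatorname{Im}\alpha_n<0$. The proof of Proposition 2 gives $\beta_-=0$. As $\gamma\to0$ we have $|\kappa_1|\to\infty$, because $\operatorname{Re}\omega\ge1$ on $\mathbb R$.

Write $\lambda=\pm i\zeta^n$ with $\zeta>0$, so that $\zeta\asymp|\kappa_1|$. The characteristic roots $\kappa_1$ and $\bar\kappa_1$ are distinct and have bounded imaginary parts. They are therefore the two exponents of the slow group in Section V, and they are simple.

The expression $\overline{[e_1,z_2]}-[z_1,e_2]$ is independent of $x$ for $\mathbf z\in\mathcal Y$. It thus vanishes on all exponential-polynomial solutions with exponent other than $\bar\kappa_1$. It equals $-\langle\mathbf z,\xi-\eta\rangle$, so it does not vanish on all of $\mathcal Y$. Hence $\mathcal E=0$ would mean that $\mathbf y$ contains only decaying fast waves.

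In that case the slow part of $\mathbf e+\mathbf y$ is $\mathbf e$, and $Y_{\rm arr}=0$. The outflow condition in (10) forces $\hat p(\kappa_1)=O(\zeta^{-n})$. But $|\hat p(\kappa_1)|\asymp\zeta^{-m}$ by (4). So $\mathcal E\ne0$ for all small $\gamma$, and Step 3 applies. ∎

## VII. Examples

**Reaction-diffusion.** Let $w=\kappa^2+c$ with $c\ge0$. Here $\operatorname{Re}\omega$ can vanish only where $\kappa^2+c=it$ with $t$ real and $|t|\ge1$. Hence
$$\beta_\pm=\beta_*=\Big(\tfrac12\big(\sqrt{c^2+1}+c\big)\Big)^{1/2},$$
and this exponent is exact for every Dirichlet, Neumann or Robin condition. Its growth with $c$ agrees with the numerical trend in [4]. The plots there also suggested that the Hankel term prevents exponential decay at $c=0$. Theorem 1 shows that the decay holds uniformly in $L$.

**Advection-diffusion.** Let $\phi_t=\phi_{xx}+V\phi_x+u$ with $V>0$. The whole-line feedback does not depend on $V$, but
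$$\operatorname{Re}\omega=\operatorname{Re}\sqrt{\kappa^4+1}+V\operatorname{Im}\kappa .$$
So $\beta_+=1/\sqrt2$, while $\beta_-\sim1/V$ as $V\to\infty$. The downstream layer can be arbitrarily thicker than the range of the whole-line controller.

The Dirichlet condition is not exceptional here. The kernel of the functional in Step 4 is one-dimensional and translation invariant. If $\mathcal E=0$, then $\mathbf y$ is a single exponential with some exponent $\kappa_2$, and $\mathbf y(0)=-\mathbf e(0)$. The differential equation forces both $w$ and $w^\sharp$ to agree at $\kappa_1$ and $\kappa_2$. Hence $\kappa_2=\kappa_1$, which is impossible because $\mathbf y$ decays.

**Dispersive equations.** For the KdV–Burgers equation $\phi_t+\phi_{xxx}=c\phi_{xx}+u$ with $c>0$, both exponents are positive by Proposition 2. For $c=0$, no boundary conditions satisfying Assumption 1 give a positive decay rate at $x=0$, although the feedback remains local.

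For the Schrödinger equation with Dirichlet conditions, $A$ is skew-adjoint and $P_L=I=P_\infty$, while $\beta_\pm=0$. The exceptional set in Theorem 3 therefore cannot be removed in general.

## VIII. Conclusions

For scalar constant-coefficient equations under Assumption 1, locality and spatial invariance of the optimal feedback behave differently at a boundary. Locality always persists, so a communication range of order $\log(1/\epsilon)$ gives relative cost error $\epsilon$ on intervals of any length. The accuracy of the spatially invariant design is governed by the exponents (16), which can vanish when dispersion dominates.

We have not identified the best rate in Theorem 1 or classified the exceptional boundary conditions in Theorem 3. Systems of equations, partial actuation and higher dimensions are not covered.

## Appendix

The proof of Proposition 1 uses two elementary perturbation results.

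**Lemma 3.** Let $\mathsf K(\zeta)$ be diagonal, with $\mathsf K/\zeta$ regular. Partition the coordinates into groups on which $\lim\mathsf K/\zeta$ has pairwise disjoint spectra. Let $\mathsf B=O(\zeta^{1-n})$ be regular. Then there is a regular $U=I+O(\zeta^{-n})$ such that $\mathsf M=U^{-1}(\mathsf K+\mathsf B)U$ is block diagonal, with blocks
$$\mathsf M_g=\mathsf K_g+\mathsf B_{gg}+O(\zeta^{1-2n}).$$

*Proof.* The Riesz projections of $(\mathsf K+\mathsf B)/\zeta$ are regular and differ from the coordinate projections by $O(\zeta^{-n})$. Their ranges are thus graphs over the coordinate subspaces. These graphs define $U$, with identity diagonal blocks. The diagonal blocks of $(\mathsf K+\mathsf B)U=U\mathsf M$ give
$$\mathsf M_g=\mathsf K_g+\mathsf B_{gg}+\sum_{g'\ne g}\mathsf B_{gg'}U_{g'g}.\qquad∎$$

**Lemma 4.** Let $v>0$, $z\in\mathbb R$ and $\varrho=\sqrt{1+z^2}/v$. Consider
$$W'=\big(v^{-1}\mathsf H(z)+\mathsf B(x)\big)W,$$
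either on $\mathbb R$, or on $(0,L)$ with $z\ge0$ and $W_1(0)=W_2(L)=0$. There are absolute constants $\varepsilon_0,C>0$ with the following property. If $\sup|\mathsf B|\le\varepsilon_0\varrho$, the problem has a Green function bounded by $Ce^{-\varrho|x-y|/2}$.

*Proof.* Put $q=\sqrt{1+z^2}-z$. The symmetric matrix $v^{-1}\mathsf H(z)$ has orthogonal eigenvectors $(1,q)$ and $(-q,1)$, with eigenvalues $-\varrho$ and $\varrho$. On $\mathbb R$, the unperturbed Green function is therefore bounded by $e^{-\varrho|x-y|}$.

On $(0,L)$, let $c_1,c_2$ be the coordinates in this basis. The boundary conditions are $c_1(0)=qc_2(0)$ and $c_2(L)=-qc_1(L)$, with $0<q\le1$. Solving them produces the denominator $1+q^2e^{-2\varrho L}\ge1$. So the unperturbed Green function is bounded by $Ce^{-\varrho|x-y|}$.

Finally,
$$\int_{\mathbb R} e^{-\varrho|x-t|}\,\varrho\,e^{-\varrho|t-y|/2}\,dt\le4e^{-\varrho|x-y|/2}.$$
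Hence the Neumann series in $\mathsf B$ converges, with the stated bound, when $\varepsilon_0$ is small. ∎
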